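\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}
\title[Random matrix models under the full trace]
{Random matrix models under the full trace for laws of arcsine type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which laws are limit eigenvalue distributions of self-adjoint matrix polynomials in independent Haar unitary matrices. Suppose that, apart from finitely many atoms, $\mu$ lives on finitely many disjoint intervals, on each of which its density is a positive real-analytic multiple of the arcsine density. We prove that $\mu$ has such a model if and only if $\exp\int\log(z-x)\,d\mu(x)$ is algebraic. The analogous criterion holds for unitary matrix polynomials and positive real-analytic densities on the circle. It also characterizes, with no further hypothesis, the normalized trace moments of arbitrary matrices over a free group algebra, which gives a converse to a theorem of Kontsevich. For laws with square-root edges the criterion is not sufficient. We find a second necessary condition and use it to determine the free Meixner laws that have a model.
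\end{abstract}
\maketitle

\section{Introduction}

Free probability computes the limit eigenvalue distribution of a polynomial in independent random matrices. The inverse problem is to start from a law and find a polynomial. Lenczewski \cite{Len} realized all free Meixner laws by Gaussian matrices with $2\times2$ blocks, using the partial trace over a block of asymptotic dimension zero. The eigenvalues of these matrices still follow a semicircle law, since the full trace does not see that block. Here we study the inverse problem for the full trace, and thus for the eigenvalues themselves.

Our matrices are built from Haar unitaries. Let $\A$ be the complex group algebra of the free group on countably many generators, and let $\tau$ be its canonical trace. For $P=P^*\in M_N(\A)$, the distribution $\mu_P$ of $P$ under $N^{-1}\Tr\otimes\tau$ is called its {\it density of states}. If the generators are replaced by independent $n\times n$ Haar unitary matrices, the mean eigenvalue distribution of the resulting matrix tends to $\mu_P$ as $n\to\infty$, by Voiculescu's theorem \cite{V}. Random permutation matrices give the same limit \cite{N}. Two matrices always suffice, because our group embeds in the free group of rank two. The question is therefore which laws are densities of states.

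Several necessary conditions are known. The Cauchy transform $G_\mu$ of a density of states $\mu$ is algebraic. This goes back to Aomoto \cite{Ao} and Woess \cite{W}; see \cite{GB} for matrices and \cite{SS,An} for other free variables. A stronger condition concerns
$$
\Phi_\mu(z)=\exp\int\log(z-x)\,d\mu(x),
$$
defined at first for large real $z$. Kontsevich \cite{K} discovered that this function is algebraic for elements of the group ring, and Kassel and Reutenauer \cite{KR} extended his theorem to matrices with integer coefficients. For periodic Jacobi matrices on trees \cite{ABS,GK}, an explicit formula for $\Phi_\mu$ is given in \cite{BBG}. In the opposite direction, there is a classical theorem on periodic Jacobi matrices on the line. Their densities of states are exactly the equilibrium measures of finite unions of intervals that give rational mass to each interval \cite[Chapter 5]{S}. We are not aware of an earlier converse to Kontsevich's theorem.

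We prove the following results.
\begin{enumerate}
\item Let $\mu$ be {\it of arcsine type}: it has finitely many atoms and a density on finitely many intervals, which on each of them is a positive real-analytic multiple of the arcsine density. Then $\mu$ is a density of states if and only if $\Phi_\mu$ is algebraic (Theorem \ref{main}). There is a parallel statement for positive real-analytic densities on the circle (Theorem \ref{circle}).
\item A complex sequence $(m_n)$ is the sequence of normalized traces of powers of a matrix over $\A$ if and only if $\exp\sum m_nt^n/n$ is algebraic (Corollary \ref{converse}).
\item If the support of a density of states $\mu$ has convex hull $[a,b]$, then some branch of $G_\mu$ is unbounded at a point of $[b,\infty)$, and some branch is unbounded at a point of $(-\infty,a]$ (Theorem \ref{pole}). Consequently, a free Meixner law with infinite support is a density of states if and only if it is free binomial with rational parameters (Corollary \ref{meixner}).
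\end{enumerate}
The last result shows that (1) fails for densities that vanish like a square root at the edges. We do not obtain a characterization for that class.

The difficulty with the full trace is that every auxiliary block of a model contributes its own eigenvalues. We first build an elementary model whose determinant equals $\Phi_\mu^M$ up to a relative error $e^{-cM}$, keeping a small part of the mass in reserve. The error is an algebraic function, and we express it as a critical value of a cubic polynomial. At a critical point, the scalar variables of a determinant can be replaced by free variables with the same means, and the result is an exact power of that determinant. Finally, repeated squaring makes the size of this correction negligible compared with the power that it produces, so that it fits into the reserve.

Section 2 contains the identities for determinants. Section 3 turns determinants into self-adjoint operators with prescribed bands, and Section 4 constructs the correction. The models are assembled in Section 5. Section 6 treats the second necessary condition and the free Meixner laws.

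\section{Determinants}

For $X\in1+tM_N(\A)[[t]]$, put $\Det X=\exp(\Tr\tau(\log X))$. Its logarithmic derivative is $\Tr\tau(X^{-1}X')$, so $\Det$ is multiplicative and satisfies the Schur complement formula. Moreover, $\Det(1-XY)=\Det(1-YX)$ if $X$ or $Y$ has no constant term. Taking $t=1/z$, we have for self-adjoint $P$
$$
\Det(z-P):=z^N\Det(1-P/z)=\Phi_{\mu_P}(z)^N .
$$

We need the theorem of \cite{K,KR} with complex coefficients. The following proof uses the method of Bass \cite{Ba} with matrix weights; compare \cite{BC,BBG}.

\begin{Theorem}\label{alg}
For every $T\in M_N(\A)$, the series $\Det(1-tT)$ is algebraic.
\end{Theorem}

\begin{proof}
Let $d\ge1$ bound the lengths of the words in $T$, and put $t=\sigma^d$. View $T$ as a weighted directed graph and subdivide each edge into $d$ edges, each carrying at most one letter. The Schur complement formula reduces the problem to $\Det(1-\sigma A)$, where $A=A_0+\sum_eA_eu_e$ has complex matrix coefficients. Here $e\in\{\pm1,\dots,\pm r\}$, the $u_e$ with $e>0$ are generators, and $u_{-e}=u_e^{-1}$.

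Let $x_e$ be complex matrix series in $\sigma$ without constant terms. Put $X=\diag(x_eu_e)$, let $J$ exchange the blocks $e$ and $-e$, and let $\mathbf 1$ be the column of identity matrices. The positive powers of $X(\mathbf 1\mathbf 1^{T}-J)$ contain only nonempty reduced words, so $\Det(1+XJ-X\mathbf 1\mathbf 1^{T})=1$. Factoring out $1+XJ$, we get
\begin{equation}\label{bass}
\Det\Big(1+\sum_e(1-x_ex_{-e})^{-1}(x_ex_{-e}-x_eu_e)\Big)=\prod_{e>0}\det(1-x_ex_{-e})^{-1}.
\end{equation}
Now consider the equations
$$
(1-x_ex_{-e})^{-1}x_e=\sigma\gamma A_e,\qquad
1+\sum_e(1-x_ex_{-e})^{-1}x_ex_{-e}=\gamma(1-\sigma A_0)
$$
for matrices $x_e,\gamma$. At $\sigma=0$ they have the solution $x_e=0$, $\gamma=1$, with invertible Jacobian. Hence they have a solution in algebraic power series. For that solution, the left side of \eqref{bass} is $\det\gamma\cdot\Det(1-\sigma A)$.
\end{proof}

For the converse, we first obtain solutions of algebraic equations as means of resolvent entries. The encoding of trees by brackets is that of Chomsky and Sch\"utzenberger \cite{CS}. What matters for us is that it leaves no contribution to the determinant.

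Consider a system
\begin{equation}\label{system}
y_i=\sum_{\pi=(i;j_1,\dots,j_k)}c_\pi\,\vartheta^k\,y_{j_1}\cdots y_{j_k},\qquad 1\le i\le r,
\end{equation}
where $k\in\{0,1,2\}$ and $c_\pi,\vartheta\in t\C[[t]]$. It has a unique solution in $\C[[t]]^r$, which iteration expresses as a sum over finite labelled plane trees. Choose distinct generators $g_\pi,h_\pi$. Let $T$ be the matrix of the weighted graph on $\{1,\dots,r,*\}$ with the following edges:
$$
\begin{array}{ll}
\pi=(i;\emptyset):& i\xrightarrow{\,c_\pi\,}*,\\[3pt]
\pi=(i;j):& i\xrightarrow{\,c_\pi g_\pi\,}j,\qquad *\xrightarrow{\,\vartheta g_\pi^{-1}\,}*,\\[3pt]
\pi=(i;j,l):& i\xrightarrow{\,c_\pi g_\pi\,}j,\qquad *\xrightarrow{\,\vartheta g_\pi^{-1}h_\pi\,}l,\qquad *\xrightarrow{\,\vartheta h_\pi^{-1}\,}*.
\end{array}
$$

\begin{Lemma}\label{grammar}
We have $\Det(1-T)=1$, and the entry $(i,*)$ of $(1-T)^{-1}$ has mean $y_i$ under $\tau$.
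\end{Lemma}

\begin{proof}
In the word read along a path, an inverse letter is followed directly by a positive letter only in the pattern $g_\pi^{-1}h_\pi$. Suppose that the word is trivial in the group, and fix a noncrossing pairing of its letters given by a cancellation.

We claim that each pair begins with its positive letter. If not, take an innermost pair that begins with an inverse letter. The next letter is positive, since it either closes this pair or opens an inner one. So these two letters are $g_\pi^{-1}h_\pi$, and $h_\pi$ opens an inner pair. For the same reason, the letter $h_\pi^{-1}$ that closes the inner pair is followed by a positive letter. This is impossible.

Thus the word is well bracketed. In particular, a nonempty path with trivial word cannot start at $*$. Suppose that it starts at $i$, with an edge belonging to $\pi$. The brackets $g_\pi,g_\pi^{-1}$ and $h_\pi,h_\pi^{-1}$, when present, enclose paths with trivial words from $j$ and from $l$ to $*$. After the last of these edges of $\pi$, the path is at $*$ and the remaining word is trivial, so the path ends there. Hence no nonempty closed path has trivial word, which gives $\Det(1-T)=1$. The same decomposition shows that the means of the entries $(i,*)$ satisfy \eqref{system}.
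\end{proof}

Substituting such entries into a determinant would normally change it, because of their fluctuations. The next lemma avoids this. Fix an orthonormal basis $(\xi_a)$ of $\C^k\otimes\C^k$ such that
\begin{equation}\label{bell}
\xi_a^*(X\otimes1)\xi_a=k^{-1}\Tr X\qquad(X\in M_k(\C)).
\end{equation}
The usual Bell basis $k^{-1/2}\sum_{j}e^{2\pi ijl/k}e_j\otimes e_{j+m}$, where $l,m\in\mathbb Z/k\mathbb Z$, has this property.

\begin{Lemma}\label{critical}
Let $B_0,\dots,B_r\in M_k(t\C[[t]])$ and $D(y)=\det(1-B_0-\sum_jy_jB_j)$. Suppose that $y\in\C[[t]]^r$ satisfies $\nabla D(y)=0$. Let $Y_{j,a}\in\A[[t]]$ involve pairwise disjoint sets of generators, and let $\tau(Y_{j,a})=y_j$. Then
$$
\Det\Big(1-B_0\otimes1-\sum_{j,a}(B_j\otimes1)\xi_a\xi_a^*\,Y_{j,a}\Big)=D(y)^k .
$$
\end{Lemma}

\begin{proof}
Put $S=(1-B_0-\sum y_jB_j)^{-1}$ and $N_{j,a}=(SB_j\otimes1)\xi_a\xi_a^*$. The left side equals
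$$
D(y)^k\,\Det\Big(1-\sum_{j,a}N_{j,a}(Y_{j,a}-y_j)\Big).
$$
Since $\Tr(SB_j)=-\partial_jD(y)/D(y)=0$, equation \eqref{bell} gives $N_{j,a}^2=0$. Each positive power of the last sum therefore contains only products in which consecutive indices $(j,a)$ are different. These are alternating products of centered free variables, and their means vanish.
\end{proof}

\section{Operatorial realization}

Fix $a_1<b_1<\dots<a_q<b_q$, where $q\ge1$, and put
$$
K=\bigcup_j[a_j,b_j],\qquad \Omega=(\C\cup\{\infty\})\setminus K,\qquad \Delta(z)=\prod_j(z-a_j)(z-b_j).
$$
We regard $\Omega$ as the sheet of the compact Riemann surface $\Sigma$ of $\sqrt\Delta$ on which $\sqrt\Delta\sim z^q$, and we take its closure $\overline\Omega$ in $\Sigma$. For $I\subseteq[q]=\{1,\dots,q\}$, define meromorphic functions on $\Sigma$ by
$$
r_I=\prod_{j\in I}\Big(\frac{z-b_j}{z-a_j}\Big)^{1/2}\prod_{j\notin I}\Big(\frac{z-a_j}{z-b_j}\Big)^{1/2},\qquad
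s_I=\frac{1-r_I}{1+r_I},
$$
with $r_I=1$ at $\infty\in\Omega$. We write $\zeta=s_{[q]}$.

The intervals subtend a total angle less than $\pi$ at every nonreal point. Hence $\operatorname{Re}r_I>0$ on $\Omega$. Since $r_I$ changes sign when the sheets are exchanged, $|s_I|<1$ on $\Omega$ and $|s_I|>1$ on the other sheet.

The map $s=(s_I)$ embeds $\Sigma$ in a product of Riemann spheres. Indeed, away from the branch points, $r_{\{1\}}/r_\emptyset=(z-b_1)/(z-a_1)$ determines $z$ and is a local coordinate, and the sign of $r_\emptyset$ determines the sheet. At a branch point every $r_I$ has a simple zero or pole, and the set of $I$ that give a zero determines the point. We may thus identify the part of $\Sigma$ where $s$ is finite with a smooth affine curve $V\subset\C^{2^q}$. The point $\infty\in\Omega$ becomes the origin, and the sets
$$
V_R=\{s\in V:\ |s_I|<R\ \text{for all }I\},\qquad R>1,
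$$
form a basis of neighborhoods of $\overline\Omega$. Inside $\Det$, functions on $V$ are expanded in $t=1/z$ at the origin. Finally, put
$$
\Psi_I=\frac{\sqrt\Delta\,(1+r_I)^2}{4r_I}=\frac{\sqrt\Delta}{1-s_I^2}.
$$

\begin{Theorem}\label{operator}
Let $U\in M_N(\A)$ be unitary and let $W=\diag(s_{I_1},\dots,s_{I_N})$. There is a self-adjoint $P\in M_{qN}(\A)$ such that
$$
\Det(z-P)=\Psi_{I_1}\cdots\Psi_{I_N}\,\Det(1-WU)\,\Det(1-U^*W).
$$
\end{Theorem}

\begin{proof}
Put $U_\pm=(1\pm U)/2$, $\mathbf r=\diag(r_{I_k})$ and $\rho=r_{[q]}$. Then
$$
U_-+\mathbf rU_+=\tfrac12(1+\mathbf r)(1-WU),
$$
while $U_-^*U_++U_+^*U_-=0$ and $U_+^*U_++U_-^*U_-=1$. Therefore
$$
H:=(U_-^*+U_+^*\mathbf r)\,\rho\,\mathbf r^{-1}(U_-+\mathbf rU_+)=U_-^*\,\rho\mathbf r^{-1}\,U_-+U_+^*\,\rho\mathbf r\,U_+ .
$$
The square roots have disappeared, since $\rho/r_I=\rho\,r_{[q]\setminus I}$ and
$$
\rho\,r_I=\prod_{j\in I}\frac{z-b_j}{z-a_j}=1-\sum_{j\in I}\frac{c_{I,j}}{z-a_j}.
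$$
Here $c_{I,j}>0$, because the zeros and poles interlace. Thus $H=1-B^*(z-A)^{-1}B$, where $A$ is diagonal with each $a_j$ repeated $N$ times. The row $(k,j)$ of $B$ is a positive multiple of the $k$-th row of $U_+$ if $j\in I_k$, and of $U_-$ otherwise. For $P=A+BB^*$ we get $\Det(z-P)=\det(z-A)\Det H$. The first expression for $H$, together with $\rho\prod_j(z-a_j)=\sqrt\Delta$, gives the assertion.
\end{proof}

Taking $N=1$ and a generator for $U$, we obtain a self-adjoint $P_I\in M_q(\A)$ with $\Det(z-P_I)=\Psi_I$. Thus $\Psi_I=\Phi_{\kappa_I}$ for a positive measure $\kappa_I$ of mass $q$. The function $\Psi_I$ is holomorphic and has no zeros near $\overline\Omega\setminus\{\infty\}$. Hence $\Psi_I'/\Psi_I=f+g/\sqrt\Delta$, with rational functions $f,g$ that have no poles on $K$. By Stieltjes inversion, $\kappa_I$ is carried by $K$, and its density on each interval is a real-analytic multiple of the arcsine density.

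The next lemma supplies unitaries for Theorem \ref{operator}.

\begin{Lemma}\label{dilation}
Let $X=\sum_{m=1}^nc_ms^{\alpha_m}g_mE_{i_mj_m}$, where the $s^{\alpha_m}$ are monomials of degree between $1$ and $d$, the $g_m$ are group elements, the $E_{ij}$ are square matrix units, and $\sum|c_m|\le1$. Then $\Det(1-X)=\Det(1-WU)$ for some $W,U$ as in Theorem \ref{operator}, of size at most $n(d+1)$.
\end{Lemma}

\begin{proof}
Distributing square roots of the $c_m$, write $X=B\Theta C$, where $\Theta=\diag(s^{\alpha_m}g_m)$ and $B,C$ are complex matrices of Hilbert--Schmidt norm at most one. The contraction $CB$ is the upper left corner of a unitary $U_0\in M_{2n}(\C)$. If $v$ is a new generator, then
$$
\Det(1-X)=\Det(1-\Theta CB)=\Det\big(1-(\Theta\oplus\zeta v1_n)U_0\big),
$$
because words of positive degree in $v$ have trace zero. Absorb the group elements into $U_0$, so that the diagonal entries are monomials in $s$.

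It remains to split these monomials. Suppose that the $m$-th entry is $\theta_1\theta_2$. Replace it by $\theta_1$, add a last diagonal entry $\theta_2$, and replace the unitary $U$ by $U\oplus1$ with its $m$-th and last rows exchanged. The determinant is unchanged, as one sees by eliminating the last coordinate. Repeat until all entries have degree one.
\end{proof}

\section{Small algebraic functions}

In this section, objects depend on an integer $M$ that tends to infinity along some sequence. The set $K$, the radii and all implied constants are fixed. For a polynomial $p$ in $s$, let $\|p\|_1$ be the sum of the absolute values of its coefficients.

\begin{Definition}
{\rm A number or a function is {\it moderate} if it is bounded by $\exp(M^{O(1)})$. A polynomial $p$ is {\it moderate} if $\deg p\le M^{O(1)}$ and $\|p\|_1$ is moderate. For tuples and matrices, these bounds are required uniformly over the entries.}
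\end{Definition}

\begin{Lemma}\label{approx}
Let $1<R'<R$, and let $0<\varepsilon<1$ with $1/\varepsilon$ moderate.
\begin{enumerate}
\item If $f$ is holomorphic and moderate on $V_R$, there is a moderate polynomial $p$ such that $|f-p|\le\varepsilon|\zeta|^6$ on $V_{R'}$ and $\|p\|_1\le C(1+\sup_{V_R}|f|)$.
\item Let $k\in\{0,6\}$. If $p$ is a moderate polynomial and $|p|\le\varepsilon|\zeta|^k$ on $V_{R'}$, then $p=\zeta^kp'$ on $V$ for a moderate polynomial $p'$ with $\|p'\|_1\le C\varepsilon$.
\end{enumerate}
The constant $C$ depends only on $K,R,R'$.
\end{Lemma}

\begin{proof}
Let $Q_1,\dots,Q_n$ generate the ideal of $V$. We use two consequences of Cartan's Theorem B \cite[Chapter VII]{H}. On an open polydisc, every holomorphic function on $V$ extends holomorphically. Also, every holomorphic function that vanishes on $V$ has the form $\sum h_iQ_i$ with holomorphic $h_i$. By the open mapping theorem for Fr\'echet spaces, the extension and the $h_i$ can be chosen so that, on a fixed smaller polydisc, they are bounded by a constant times the supremum of the given function.

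(1) Extend $f$ with such a bound to a polydisc of radius between $R'$ and $R$. Truncate its Taylor series at a sufficiently large degree $M^{O(1)}$, so that the remainder is $o(\varepsilon)$ on $V_{R'}$. The zeros of $\zeta$ are finitely many points of $\Omega$. Adding a polynomial of bounded degree and of norm $o(\varepsilon)$, we make the remainder divisible by $\zeta^6$ on $V_R$. The quotient is $o(\varepsilon)$ on $V_{R'}$, by the maximum principle near those zeros. Cauchy's estimates give the bound for $\|p\|_1$.

(2) The rational function $p/\zeta^k$ has no poles on the smooth affine curve $V$. So $p$ belongs to the fixed ideal $(\zeta^k,Q_1,\dots,Q_n)$. Divide $p$ by a Gr\"obner basis of this ideal for a graded order. This takes $M^{O(1)}$ steps, each of which increases the norm by at most a constant factor. Hence $p=\zeta^kp''$ on $V$ with $p''$ moderate. The restriction of $p''$ to $V_{R'}$ has an extension $f$ that is $O(\varepsilon)$ on a polydisc of radius greater than one. On a slightly smaller polydisc, still of radius greater than one, $p''-f=\sum h_iQ_i$ with moderate $h_i$. Let $\tilde h_i$ be their Taylor polynomials of a sufficiently large degree $M^{O(1)}$. Then
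$$
p'=p''-\sum\tilde h_iQ_i=f+\sum(h_i-\tilde h_i)Q_i
$$
has the required properties.
\end{proof}

The following theorem is the main step of the construction.

\begin{Theorem}\label{cheap}
Let $R>1$, and let $f=(f_1,\dots,f_r)$, with $r\le M^{O(1)}$, be holomorphic and moderate on $V_R$. Suppose that
\begin{enumerate}
\item $E(s,f)=0$, where $E(s,y)$ is a system of $r$ polynomials of degree at most two in $y$, whose coefficients are moderate polynomials in $s$;
\item the Jacobian $J=\partial_yE(s,f)$ is invertible on $V_R$, and $1/\det J$ is moderate;
\item $f_1$ vanishes at the origin, and $|f_1|\le e^{-cM}$ on $V_R$ for a fixed $c>0$.
\end{enumerate}
Then, for large $M$, there are a positive integer $L$ and matrices $W,U$ as in Theorem \ref{operator}, of size $N$, such that
$$
\Det(1-WU)=(1+f_1)^L,\qquad\text{and}\qquad N/L\to0\quad\text{as }M\to\infty.
$$
\end{Theorem}

\begin{proof}
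{\it Repeated squaring.} It suffices to obtain this identity with $N\le M^{O(1)}$ and some $L\ge1$. Indeed, put $z_0=f_1$ and adjoin the unknowns $z_{i+1}=2z_i+z_i^2$ for $0\le i<j=\lceil\sqrt M\,\rceil$. The Jacobian determinant does not change, and $z_j=(1+f_1)^{2^j}-1$ is bounded by $e^{-cM/2}$ for large $M$. The weaker assertion, applied to $z_j$ in place of $f_1$, then gives $N/L\le M^{O(1)}2^{-j}$.

{\it A critical point.} Consider the polynomial
$$
\mathcal L(y,\lambda)=y_1+\lambda\cdot E(s,y)
$$
of degree at most three in $2r$ variables. The point $x=(f,-(J^{T})^{-1}e_1)$ is critical, and $\mathcal L(x)=f_1$. The Hessian at $x$ has determinant $\pm(\det J)^2$. By Cramer's rule, $x$ and the inverse Hessian are moderate on $V_R$.

Fix $1<R'<R$ and put $\varepsilon=\exp(-M^{A+1})$, where the constant $A\ge1$ is chosen below. By Lemma \ref{approx}(1), there are a vector $p$ and a matrix $\Gamma$ of moderate polynomials such that, on $V_{R'}$,
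$$
x=p+\zeta^6O(\varepsilon^2),\qquad \nabla^2\mathcal L(x)^{-1}=\Gamma+\zeta^6O(\varepsilon^2).
$$
Consider the Taylor coefficients of $\mathcal L$ at $p$, the entries of $\Gamma$, and their pairwise products. These polynomials have moderate bounds, both on $V_{R'}$ and in $\|\cdot\|_1$, that do not depend on $A$. We choose $A$ so that $\exp(M^A)$ exceeds those bounds. Then, on $V_{R'}$,
\begin{equation}\label{small}
\Gamma\nabla\mathcal L(p),\quad 1-\Gamma\nabla^2\mathcal L(p),\quad \mathcal L(p)-f_1\qquad\text{are all }\ \zeta^6O(\varepsilon^{7/4}).
\end{equation}

{\it A system with small coefficients.} From now on, let $y=(x-p)/(\varepsilon\zeta^3)$. This holomorphic vector satisfies
$$
y=y-(\varepsilon\zeta^3)^{-1}\Gamma\,\nabla\mathcal L(p+\varepsilon\zeta^3y).
$$
The right side has degree at most two in $y$. On $V$, each of its coefficients is $\zeta^3$ times a moderate polynomial of norm at most $\varepsilon^{1/2}$. For the quadratic terms this is immediate. For the constant and linear terms it follows from \eqref{small} and Lemma \ref{approx}(2). The system therefore has the form \eqref{system} with $\vartheta=\varepsilon^{1/8}\zeta$, where each $c_\pi$ is a moderate polynomial that is divisible by $\zeta$ and has norm at most $\varepsilon^{1/4}$. Let $T$ be its matrix from Lemma \ref{grammar}.

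{\it The determinant.} Put $D(w)=1+\mathcal L(p+\varepsilon\zeta^3w)$. Then $D(y)=1+f_1$ and $\nabla D(y)=0$. By \eqref{small} and Lemma \ref{approx}(2), $\mathcal L(p)$ agrees on $V$ with a moderate polynomial $d_0$ of norm $O(e^{-cM})$. It vanishes at the origin, so $d_0$ has no constant term. The remaining terms of $D-1$ have the form
$$
d\,(\varepsilon\zeta^3w_{i_1})\cdots(\varepsilon\zeta^3w_{i_l}),\qquad 1\le l\le3,\quad \|d\|_1\le\exp(M^A).
$$
Take a root vertex with a loop of weight $-d_0$. For each of the remaining terms, attach to the root a directed cycle of length $l$ whose edges have weights $-d\varepsilon\zeta^3w_{i_1},\ \varepsilon\zeta^3w_{i_2},\dots,\varepsilon\zeta^3w_{i_l}$. Distinct cycles meet exactly in the root, so the matrix of this graph gives
$$
D(w)=\det\Big(1-B_0-\sum_jw_jB_j\Big).
$$
Its size is $k\le M^{O(1)}$. For $j\ge1$, the entries of $B_j$ are divisible by $\zeta^3$ and have norm at most $\varepsilon^{1/2}$.

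For $1\le j\le 2r$ and $1\le a\le k^2$, take copies $T_{j,a}$ of $T$ in disjoint sets of generators, and define
$$
X=\begin{pmatrix}B_0\otimes1&X'\\ X''&\bigoplus_{j,a}T_{j,a}\end{pmatrix},\qquad
X'_{j,a}=\vartheta^{-1}(B_j\otimes1)\xi_ae_j^{T},\qquad X''_{j,a}=\vartheta\,e_*\xi_a^* .
$$
By Lemma \ref{grammar}, the lower right block of $1-X$ has determinant one. Its Schur complement is the matrix of Lemma \ref{critical}, where $Y_{j,a}$ is the entry $(j,*)$ of $(1-T_{j,a})^{-1}$. Hence
$$
\Det(1-X)=D(y)^k=(1+f_1)^k .
$$
The matrix $X$ is a sum of $M^{O(1)}$ terms as in Lemma \ref{dilation}, of degrees between $1$ and $M^{O(1)}$. The absolute values of their coefficients add up to at most $M^{O(1)}(e^{-cM}+\varepsilon^{1/8})$, which tends to zero. Lemma \ref{dilation} now gives $W$ and $U$ of size $M^{O(1)}$.
\end{proof}

To verify the hypotheses, we use a version of the Artin--Mazur description of algebraic functions \cite{AM}.

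\begin{Lemma}\label{etale}
Take finitely many functions, independent of $M$, that are holomorphic near $\overline\Omega$ and algebraic over $\C(z)$. For some $R>1$, they are among the components of a tuple $f$ with the following properties. It is holomorphic near $\overline{V_R}$, it solves a square system of degree at most two with coefficients in $\C[s]$, and the Jacobian of this system at $f$ is invertible on $\overline{V_R}$.
\end{Lemma}

\begin{proof}
Work on a connected neighborhood of $\overline\Omega$. Take the ring generated by the given functions and the $s_I$, and form its integral closure in its field of fractions. This is the coordinate ring of a smooth affine curve $Z\subset\C^r$. Choose its generators $f_1,\dots,f_r$ to include the given functions and the $s_I$. The generators are meromorphic and integral over holomorphic functions, so they are holomorphic.

The tuple $f$ satisfies the equations given by generators of the ideal of $Z$, as well as the equations $y_I-s_I=0$ for the coordinates corresponding to $s$. The Jacobian of the first group has the tangent line of $Z$ as its kernel. This line is spanned by the derivative of $f$, whose components along $s$ do not all vanish. Thus the Jacobian of all the equations has rank $r$ everywhere. On an open Riemann surface, holomorphic functions with no common zero generate the unit ideal. Applying this to the maximal minors, we obtain a holomorphic left inverse of the Jacobian. Approximate it on some $\overline{V_R}$ by a polynomial matrix in $s$, using Lemma \ref{approx}(1), and multiply the equations by that matrix. The resulting square system has Jacobian close to the identity. Finally, we lower its degree to two by naming products as new unknowns, which preserves invertibility of the Jacobian.
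\end{proof}

\section{Random matrix model}

We begin with an approximate model. It needs one generator and no algebraicity.

\begin{Lemma}\label{quadrature}
Let $w$ be a positive real-analytic function on the circle with rational mean $m$, and put
$$
h(\zeta)=\frac1{2\pi}\int_0^{2\pi}\log(1-\zeta e^{i\theta})\,w(\theta)\,d\theta .
$$
There are $c>0$ and $R_0>1$ such that $h$ extends holomorphically to $|\zeta|\le R_0$ and the following holds. For all multiples $M$ of a fixed integer, there is a unitary $U\in M_{Mm}(\A)$ for which $p(\zeta)=\Det(1-\zeta U)$ is a product of at most $Mm$ factors $1-a\zeta$ with $|a|<1$, and
$$
p(\zeta)=e^{Mh(\zeta)}\big(1+O(e^{-cM})\big),\qquad|\zeta|\le R_0 .
$$
\end{Lemma}

\begin{proof}
Choose $\varrho<1$ close to one and a small rational $\gamma>0$ such that
$$
\tilde w(\theta)=\sum_k\hat w_k\,\varrho^{-|k|}e^{ik\theta}-\gamma
$$
is positive and real-analytic. Comparison of Taylor coefficients shows that
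$$
h(\zeta)=(m-\gamma)\int_0^1\log\big(1-\zeta\varrho e^{i\theta(u)}\big)\,du,
$$
where $\theta(u)$ is the inverse of the normalized distribution function of $\tilde w$. For $|\zeta|\le R_0=\varrho^{-1/2}$, the integrand is periodic in $u$, and it is holomorphic and bounded in a fixed strip. The trapezoidal rule therefore converges exponentially. With $l=M(m-\gamma)$ and $\omega_j=\varrho e^{i\theta(j/l)}$, we get
$$
\sum_{j=1}^l\log(1-\omega_j\zeta)=Mh(\zeta)+O(e^{-cM}).
$$
Let $U_j\in M_{l+1}(\C)$ be a unitary acting on the coordinates $j$ and $l+1$, with entry $(j,j)$ equal to $\omega_j$. The upper left $l\times l$ corner of $U_1\cdots U_l$ is triangular with diagonal $(\omega_j)$. For a generator $v$, put
$$
U=U_1\cdots U_l\diag(1,\dots,1,v)\ \oplus\ v1_{Mm-l-1}.
$$
Terms containing $v$ have trace zero, so $\Det(1-\zeta U)=\prod_j(1-\omega_j\zeta)$.
\end{proof}

\begin{Definition}
{\rm A finite positive measure on $\mathbb R$ is {\it of arcsine type} if it is the sum of finitely many atoms (possibly none) and of a measure
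$$
\sum_{j=1}^q\frac{v_j(x)}{\sqrt{(x-a_j)(b_j-x)}}\,\mathbf 1_{[a_j,b_j]}(x)\,dx,
$$
where $q\ge1$, the intervals are disjoint, and each $v_j$ is real-analytic and strictly positive in a neighborhood of $[a_j,b_j]$.}
\end{Definition}

\begin{Theorem}\label{main}
For a probability measure $\mu$ of arcsine type, the following are equivalent:
\begin{enumerate}
\item $\mu$ is the limit of the mean eigenvalue distributions of a fixed self-adjoint matrix polynomial in two independent Haar unitary matrices and their adjoints;
\item $\mu$ is a density of states;
\item $\Phi_\mu$ is algebraic.
\end{enumerate}
\end{Theorem}

\begin{proof}
The equivalence of (1) and (2) was recalled in the Introduction, and (2) implies (3) by Theorem \ref{alg}. Assume (3).

{\it The reserve.} If $\mu$ has an atom of mass $m$ at $x$, then $|\Phi_\mu(x+i\eta)|$ is comparable to $\eta^m$ as $\eta\downarrow0$. So $m$ is rational. Let $\mu_0$ be the atomic part of $\mu$, and apply Section 3 to the union $K$ of the intervals. For a small rational $\delta>0$, the measure
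$$
\nu=\mu-\mu_0-\delta\sum_I\kappa_I
$$
is of arcsine type and has no atoms, and $\Phi_\nu$ is algebraic. Continuation around the $j$-th interval multiplies $\Phi_\nu$ by $e^{2\pi im_j}$, where $m_j=\nu([a_j,b_j])$. Hence the $m_j$ are rational too. We take $M$ sufficiently divisible, so that in particular $M\delta$ and the masses of the atoms of $M\mu_0$ are integers.

{\it The approximate model.} Write $[a_j,b_j]=[c_j-2d_j,c_j+2d_j]$, and define $\zeta_j$ on $\Omega$ by
$$
z=c_j+d_j(\zeta_j+\zeta_j^{-1}),\qquad|\zeta_j|<1 .
$$
These functions are algebraic and extend holomorphically to a neighborhood of $\overline\Omega$. The restriction of $\nu$ to the $j$-th interval is the image of $w_j(\theta)\,d\theta/2\pi$ under $\theta\mapsto c_j+2d_j\cos\theta$, where $w_j$ is even, positive and real-analytic. Let $h_j,U_j,p_j$ be given by Lemma \ref{quadrature} for $w_j$. Then $h_j$ has real Taylor coefficients, and
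$$
\Phi_\nu=\varphi\prod_j(d_j/\zeta_j)^{m_j},\qquad\text{where}\quad\varphi=\exp\Big(2\sum_jh_j(\zeta_j)\Big).
$$
The function $\varphi$ is algebraic, and it is holomorphic and nonzero near $\overline\Omega$.

Put $P'=\bigoplus_j\big(c_j+d_j(U_j+U_j^*)\big)$. The $j$-th block of $z-P'$ factors as $(d_j/\zeta_j)(1-\zeta_jU_j)(1-\zeta_jU_j^*)$. Writing $\bar p_j$ for the polynomial with conjugate coefficients, we obtain
\begin{equation}\label{error}
\Phi_\nu^M=(1+f_1)\Det(z-P'),\qquad 1+f_1=\frac{\varphi^M}{\Pi},\qquad \Pi=\prod_j(p_j\bar p_j)(\zeta_j).
\end{equation}
The function $f_1$ vanishes at $\infty$ and has real coefficients as a series in $1/z$. For $R$ close to one, it is $O(e^{-cM})$ on $V_R$.

{\it The correction.} Start from the system that Lemma \ref{etale} gives for $\varphi,\zeta_1,\dots,\zeta_q$. Adjoin as unknowns the successive powers of $\varphi$ up to $\varphi^M$, the steps of Horner's rule for each $(p_j\bar p_j)(\zeta_j)$, and the partial products of $\Pi$. Finally, adjoin $f_1$ with the equation $(1+f_1)\Pi=\varphi^M$. There are $O(M)$ equations, each of degree at most two, and all coefficients and unknowns are bounded by $e^{O(M)}$. The Jacobian is block triangular. Its determinant is a fixed nonvanishing function times $\Pi$, and $1/\Pi$ is bounded by $e^{O(M)}$ by \eqref{error}.

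Theorem \ref{cheap} therefore applies. For a large $M$, it gives $\Det(1-WU)=(1+f_1)^L$ with size $N\le L$. Since $f_1$ and the $s_I$ have real coefficients, $\Det(1-U^*W)$ has the same value. By Theorem \ref{operator}, there is a self-adjoint $P''$ with
$$
\Det(z-P'')=(1+f_1)^{2L}\prod_I\Psi_I^{n_I},\qquad\sum_In_I=N\le2LM\delta .
$$
Let $P$ be the direct sum of $P''$, of $2L$ copies of $P'$, of $2LM\delta-n_I$ copies of $P_I$ for each $I$, and of a real diagonal matrix with eigenvalue counting measure $2LM\mu_0$. Then
$$
\Det(z-P)=\Big(\Phi_\nu\,\Phi_{\mu_0}\prod_I\Psi_I^\delta\Big)^{2LM}=\Phi_\mu^{2LM}.
$$
Thus $P$ has size $2LM$, and $\mu_P=\mu$.
\end{proof}

\begin{Example}
{\rm Let $\varphi$ be any algebraic function with real Taylor coefficients that is holomorphic and nonzero on the closed unit disc, with $\varphi(0)=1$. For every sufficiently small rational $\gamma$, the formula
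$$
d\mu(x)=\Big(1-\gamma\operatorname{Re}\frac{e^{i\theta}\varphi'(e^{i\theta})}{\varphi(e^{i\theta})}\Big)\frac{dx}{\pi\sqrt{4-x^2}},\qquad x=2\cos\theta,
$$
defines a density of states, because $\Phi_\mu(\zeta+\zeta^{-1})=\varphi(\zeta)^\gamma/\zeta$. In contrast, the density $(1+x/4)/(\pi\sqrt{4-x^2})$ gives $e^{-\zeta/2}/\zeta$. This law has no model, although its Cauchy transform is algebraic.}
\end{Example}

\begin{Theorem}\label{circle}
Let $\mu$ be a probability measure on the unit circle with a positive real-analytic density. It is the distribution under $N^{-1}\Tr\otimes\tau$ of a unitary in $M_N(\A)$, for some $N$, if and only if $\varphi(\zeta)=\exp\int\log(1-\zeta u)\,d\mu(u)$ is algebraic.
\end{Theorem}

\begin{proof}
Necessity follows from Theorem \ref{alg}. For sufficiency, take $K=[-2,2]$. Then $z=\zeta+\zeta^{-1}$ and $s_\emptyset=-\zeta$, so we can absorb signs into $U$ and assume $W=\zeta1$ in Theorem \ref{cheap}. Write $d\mu=w\,d\theta/2\pi$ and apply Lemma \ref{quadrature} to $w-\delta$, where $\delta>0$ is small and rational. This gives a unitary $U'$ of size $M(1-\delta)$ with $\varphi^M=(1+f_1)\Det(1-\zeta U')$, where $f_1$ is exponentially small. As in the preceding proof, Theorem \ref{cheap} gives a unitary $U$ with $\Det(1-\zeta U)=(1+f_1)^L$ and size $N\le L\le LM\delta$. Take the direct sum of $U$, of $L$ copies of $U'$, and of $LM\delta-N$ copies of a generator. This unitary $\tilde U$ has size $LM$, and $\Det(1-\zeta\tilde U)=\varphi^{LM}$. Hence it has the moments of $\mu$.
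\end{proof}

\begin{Corollary}\label{converse}
Let $(m_n)_{n\ge1}$ be complex numbers. There exist $N$ and $T\in M_N(\A)$ with $m_n=N^{-1}\Tr\tau(T^n)$ for all $n$ if and only if $\exp\sum_nm_nt^n/n$ is algebraic.
\end{Corollary}

\begin{proof}
Necessity is Theorem \ref{alg}. Conversely, an algebraic series converges near zero. So, for small $\varepsilon>0$, the function $1+2\operatorname{Re}\sum_n\varepsilon^nm_ne^{-in\theta}$ is a positive real-analytic density with respect to $d\theta/2\pi$, and its moments are $\varepsilon^nm_n$. Take a unitary $U$ from Theorem \ref{circle} and put $T=U/\varepsilon$.
\end{proof}

\section{Free Meixner laws}

The following condition is automatic for laws of arcsine type, since their Cauchy transforms are unbounded at the extreme points of the support. For other laws it is a restriction. The positive solutions of the tree recursion used in the proof are familiar from Lehner's norm formula \cite{Leh}. We follow them past the edge of the spectrum.

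\begin{Theorem}\label{pole}
Let $\mu$ be a density of states whose support has convex hull $[a,b]$. Then some branch of the algebraic function $G_\mu$ is unbounded at a point of $[b,\infty)$, and some branch is unbounded at a point of $(-\infty,a]$.
\end{Theorem}

\begin{proof}
Let $\mu=\mu_P$. Since we may replace $P$ by $-P$, it suffices to treat $b$.

{\it Reduction to degree one.} We use a standard linearization; see \cite{P}. If $P$ is supported on words of length at most $2d$, then $P=\sum_{|g|,|h|\le d}g^{-1}C_{gh}h$ for a Hermitian block matrix $C$. Adding a large multiple of the identity to $C$ and taking the square root, we get $P+c=B^*B$, where $B$ is supported on words of length at most $d$ and $b+c>0$. For $P'=\left(\begin{smallmatrix}0&B^*\\B&0\end{smallmatrix}\right)$, we have $\Det(y-P')=y^k\Det(y^2-c-P)$ for some integer $k$. The top of the spectrum of $P'$ is $\sqrt{b+c}$. Taking logarithmic derivatives shows that the assertion for $P'$ implies the assertion for $P$. We may thus assume that $P=A_0+\sum_eA_eu_e$, where $A_e\in M_N(\C)$ and $A_{-e}=A_e^*$.

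{\it Positive solutions.} Consider the equations
\begin{equation}\label{tree}
m_e=A_e(Y+m_{-e})^{-1}A_e^*,\qquad Y=z-A_0-\sum_em_e .
\end{equation}
For large $|z|$, they have exactly one solution with all $\|m_e\|\le1$, by the contraction principle. This solution is algebraic, and we call it the principal one. Taking Schur complements on the Cayley tree shows that it satisfies $\Tr Y^{-1}=NG_\mu(z)$.

Call a Hermitian solution with real $z$ {\it positive} if $Y>0$ and all $Y+m_e>0$. Then all $m_e\ge0$. We claim that every positive solution satisfies
\begin{equation}\label{bounds}
z\ge b\qquad\text{and}\qquad(z-C_0)\Tr Y^{-1}\le N,
\end{equation}
where $C_0=\|A_0\|+\sum_e\|A_e\|$.

For the first inequality, choose a root of the Cayley tree. The quadratic form of $z-P$ is the sum of $Y$ at the root and of the forms
$$
\begin{pmatrix}m_e&-A_e\\-A_e^*&Y+m_{-e}\end{pmatrix}\ge0
$$
over all edges directed away from the root. Hence $z-P\ge0$.

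For the second, put $\tilde m_e=Y^{-1/2}m_eY^{-1/2}$ and $\tilde A_e=Y^{-1/2}A_eY^{-1/2}$. Substituting the equation for $-e$ into the equation for $e$, we get $\tilde m_e(1+\tilde m_e)=\tilde A_e\tilde A_e^*$. Thus $\Tr\tilde m_e$ is at most the trace norm of $\tilde A_e$, which is at most $\|A_e\|\Tr Y^{-1}$. It remains to multiply $z=Y+A_0+\sum m_e$ by $Y^{-1}$ and take the trace.

{\it Continuation.} For real $z$, the real and imaginary parts of the entries of the principal solution are algebraic series in $1/z$ with real coefficients. Together with $z$, they generate the function field of a compact Riemann surface with a real structure. The expansion at infinity defines a real point $o$ of this surface. It lies on a circle of real points, along which $z$ is real and the $m_e$ are Hermitian.

Leave $o$ in the direction of large positive $z$, and follow the maximal open arc on which the solution is finite and positive. This arc omits $o$, so it has a second end $o'$. Suppose that $z$ is infinite at $o'$. By \eqref{bounds}, $z\to+\infty$ and $Y^{-1}\to0$ there, so $m_e\to0$ by \eqref{tree}. The solution near $o'$ is then the principal one, and two disjoint subarcs carry the same values of $(z,(m_e))$. This is impossible, because generators of the function field separate all but finitely many points.

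Hence $z$ has a finite limit $z_0\ge b$ at $o'$. The matrices $Y$ and $m_e$ lie between $0$ and $z-A_0$, so they also have finite limits. Since $Y+m_e\ge Y$, maximality of the arc forces $Y$ to be singular at $o'$. The meromorphic function $N^{-1}\Tr Y^{-1}$, which continues $G_\mu$, is therefore unbounded at a point over $z_0$.
\end{proof}

As in \cite{Len}, the free Meixner law with parameters $(\alpha_1,\alpha_2,\beta_1,\beta_2)$ has Jacobi sequences $(\alpha_1,\alpha_2,\alpha_2,\dots)$ and $(\beta_1,\beta_2,\beta_2,\dots)$. Its support is infinite exactly when $\beta_1,\beta_2>0$. In that case, the branches of its Cauchy transform are parametrized by
\begin{equation}\label{param}
z=\alpha_2+\frac1u+\beta_2u,\qquad G=\frac{u}{1+(\alpha_2-\alpha_1)u+(\beta_2-\beta_1)u^2}.
\end{equation}
If $\beta_2<\beta_1$, the law is a free convolution power of a two-point law and is called {\it free binomial} \cite{BB}. Equivalently, it is an affine image of a law $\mu_{p,\theta}$ with $p,\theta\in(0,1)$ and $p=1-\beta_2/\beta_1$. Here $\mu_{p,\theta}$ is the distribution of a projection of trace $\theta$ compressed to the range of a free projection of trace $p$.

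\begin{Corollary}\label{meixner}
A free Meixner law with $\beta_1,\beta_2>0$ is a density of states if and only if it is an affine image of $\mu_{p,\theta}$ with rational $p,\theta\in(0,1)$.
\end{Corollary}

\begin{proof}
Suppose that the law is a density of states. Its support contains the interval $[\alpha_2-2\sqrt{\beta_2},\alpha_2+2\sqrt{\beta_2}]$. In \eqref{param}, points $z\ge b$ therefore correspond to $u>0$, and points $z\le a$ to $u<0$. By Theorem \ref{pole}, the denominator of $G$ has real roots of both signs. Hence $\beta_2<\beta_1$, and we may assume that the law is $\mu_{p,\theta}$.

By the formula for free compression, $w=pG$ satisfies
$$
z(z-1)w^2+\big((1-2p)z+p-\theta\big)w-p(1-p)=0 .
$$
The sum of the two branches of $G$ thus has residues $(p-\theta)/p$ at $0$ and $(p+\theta-1)/p$ at $1$. By Theorem \ref{alg}, this sum is the logarithmic derivative of an algebraic function, so its residues are rational. It follows that $p$ and $\theta$ are rational.

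Conversely, choose projections $E,F\in M_k(\C)$ of normalized traces $p$ and $\theta$. Put $U=\sum_au_a\xi_a\xi_a^*$, with distinct generators $u_a$. By \eqref{bell}, traceless elements of $M_k(\C)\otimes1$ have zero diagonal in the basis $(\xi_a)$. Therefore $M_k(\C)\otimes1$ and its conjugate by $U$ are free: an alternating product of traceless elements that involves the second algebra contains only nonempty reduced words. The compression of $U(F\otimes1)U^*$ to the range of $E\otimes1$ is a matrix over $\A$ with density of states $\mu_{p,\theta}$.
\end{proof}

\begin{Example}
{\rm The free Meixner law with parameters $(0,0,1,2)$ has density $\sqrt{8-x^2}/(2\pi(1+x^2))$. With $z=u^{-1}+2u$, we have $G_\mu=u/(1+u^2)$ and $\Phi_\mu=(1+u^2)^{3/2}/u$. Thus $\Phi_\mu$ is algebraic. However, the only finite poles of the branches of $G_\mu$ are at $z=\pm i$, so $\mu$ is not a density of states. The assumption on the edges in Theorem \ref{main} therefore cannot be removed.}
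\end{Example}

\end{document}
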